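# A Short Convergence Proof for Orthogonal Congruence Rotation

Claude

*Autonomous unpublished manuscript*

Kiers and Groenen gave a majorization algorithm for rotating a matrix orthogonally towards a maximal sum of congruences with a target. They proved that the function value converges monotonically from every start. Under two assumptions, they also proved that the differences between successive iterates vanish and that the stationary equations hold in the limit. In the present paper these results are derived, for the same algorithm, from one application of the inequality of the arithmetic and geometric means. This replaces their chain of six lemmas and also gives a lower bound on the gain per iteration, which makes their analysis of the majorization errors unnecessary. Monotonic convergence of the function value needs no assumptions. The results on the iterates need only that the numerators of the congruences stay away from zero. The second assumption, concerning eigenvectors, is removed.

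Key words: congruence, majorization, Procrustes rotation, arithmetic-geometric mean inequality, convergence.

---

When factor loadings from two studies are compared, one loading matrix $A$ $(n\times r)$ is commonly rotated towards the other, $B$ $(n\times r)$. If corresponding columns need only be proportional, their agreement can be measured by Tucker's (1951) congruence coefficient. This is the cosine of the angle between the columns, taken to be zero if either column vanishes. Brokken (1983) therefore chose the orthonormal matrix $T$, with columns $\mathbf t_1,\dots,\mathbf t_r$, so as to maximize the sum of the congruences between the columns of $AT$ and $B$.

To write this criterion compactly, let $C\equiv A'A$, and let $\rho$ be the largest eigenvalue of $C$. For the $l$-th column $\mathbf b_l$ of $B$, let $\mathbf w_l\equiv A'\mathbf b_l/\|\mathbf b_l\|$, with $\mathbf w_l\equiv\mathbf 0$ if $\mathbf b_l=\mathbf 0$. Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm. The criterion is

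$$
f(T)=\sum_{l=1}^r\phi_l(\mathbf t_l),\qquad \phi_l(\mathbf t)\equiv\frac{\mathbf w_l'\mathbf t}{(\mathbf t'C\mathbf t)^{1/2}}, \tag{1}
$$

where $\phi_l(\mathbf t)\equiv0$ if $\mathbf t'C\mathbf t=0$. By the Cauchy-Schwarz inequality,

$$
(\mathbf w_l'\mathbf t)^2\le \mathbf t'C\mathbf t, \tag{2}
$$

so $f(T)\le r$. Where all $\mathbf t_l'C\mathbf t_l$ are positive, $f$ has a gradient $G(T)$. The stationary equations are then $T'T=I$ and $G(T)=T\Phi$ for some symmetric matrix $\Phi$.

Brokken's Newton procedure need not converge, and Kiers and Groenen (1996) replaced it by a majorization algorithm. Their proof has two parts. First, six lemmas are used to bound each term of the criterion by a sum of three functions, and to bound each of these by a linear function. This yields monotonic convergence of the function value. Second, the errors made in two of these bounds are analyzed, to show that the iterates $T^i$ satisfy $T^{i+1}-T^i\to0$ and solve the stationary equations in the limit. The second part assumes, for every $l$, that $\lim_i\mathbf w_l'\mathbf t_l^i\neq0$ and that $\mathbf w_l$ is not in the null space of $C-\rho I$.

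Algorithms of this type have since been studied in general. Jennrich (2001) added a multiple of the current matrix to the gradient, orthonormalized the result, and obtained convergence when the multiple is large enough. Breloy, Kumar, Sun, and Palomar (2021) treated orthonormally constrained problems for which a linear majorizing function is given. Won, Zhou, and Lange (2018) and Li and Zhang (2019) used a proximal term or a shift to make the steps vanish. To apply such results here, one must still show that the particular coefficients of Kiers and Groenen are large enough, which is the main difficulty. The author knows of no earlier proof of this other than theirs.

The purpose of the present paper is to settle that point by a single inequality, strong enough to yield the remaining results as well. The algorithm, including its use of absolute values and reflections, is due to Kiers and Groenen. Bounding a quadratic form by its largest eigenvalue is a device of Heiser (1987) and Kiers (1990). The inequality of the means is a familiar source of majorizing functions (Hunter & Lange, 2004; for ratios, see Shen & Yu, 2025), and the passage from a quadratic gain to stationarity is standard in the work cited above. What is contributed here is the particular bound (5) below, and the observation that the unmodified algorithm already has such a gain.

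The first section proves the inequality, and the second derives monotonicity from it. The third section summarizes the algorithm and states the full theorem. The assertions on the iterates are proven in the Appendix. No result from the papers cited is needed in the proofs.

## An Inequality for Bounding a Single Congruence

This section concerns one term of (1), so the index $l$ is dropped. Let $\mathbf s$ be a unit vector (the current column) with $\mathbf w'\mathbf s\ge0$, and write

$$
p\equiv\mathbf s'C\mathbf s,\qquad q\equiv\mathbf w'\mathbf s,\qquad c\equiv\phi(\mathbf s).
$$

If $q=0$, define $\mathbf u\equiv\mathbf 0$. If $q>0$, then $p>0$ by (2), so $c=qp^{-1/2}>0$, and we define

$$
\mathbf g\equiv c\left(\frac{\mathbf w}{q}-\frac{C\mathbf s}{p}\right),\qquad
\lambda\equiv c\left(\frac{\rho}{p}+\frac{2\,\mathbf w'\mathbf w}{q^2}\right),\qquad
\mathbf u\equiv-\mathbf g-\lambda\mathbf s. \tag{3}
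$$

Here $\mathbf g$ is the gradient of $\phi$ at $\mathbf s$. Substituting $c=qp^{-1/2}$ shows that $\mathbf u$ is the vector in Equation 23 of Kiers and Groenen (1996).

*Lemma.* For every unit vector $\mathbf t$,

$$
|\phi(\mathbf t)|\ \ge\ c-\mathbf u'(\mathbf t-\mathbf s)+\tfrac12c\,\|\mathbf t-\mathbf s\|^2. \tag{4}
$$

*Proof.* If $q=0$, the right-hand side is zero. Suppose $q>0$, and put

$$
x\equiv\mathbf w'\mathbf t/q,\qquad y\equiv(\mathbf t'C\mathbf t/p)^{1/2},\qquad z\equiv|\phi(\mathbf t)|/c.
$$

Then $yz=|x|$, which by (2) also holds when $y=0$. The four nonnegative numbers $z,z,x^2,y^2$ thus have geometric mean $|x|$. Their arithmetic mean is at least as large, so

$$
2z+x^2+y^2\ge4x.
$$

With $M\equiv\mathbf w\mathbf w'/q^2+C/p$ we have $x^2+y^2=\mathbf t'M\mathbf t$, and the last inequality reads

$$
|\phi(\mathbf t)|\ \ge\ c\left(2\,\mathbf w'\mathbf t/q-\tfrac12\mathbf t'M\mathbf t\right). \tag{5}
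$$

At $\mathbf t=\mathbf s$, the quadratic on the right has value $c$ and gradient $c(2\mathbf w/q-M\mathbf s)=\mathbf g$. Writing $\mathbf d\equiv\mathbf t-\mathbf s$, it therefore equals $c+\mathbf g'\mathbf d-\frac12c\,\mathbf d'M\mathbf d$. Because $q^2\le\mathbf w'\mathbf w$,

$$
c\,\mathbf d'M\mathbf d\ \le\ c\left(\frac{\mathbf w'\mathbf w}{q^2}+\frac\rho p\right)\mathbf d'\mathbf d\ \le\ (\lambda-c)\,\mathbf d'\mathbf d.
$$

Hence $|\phi(\mathbf t)|\ge c+\mathbf g'\mathbf d-\frac12\lambda\,\mathbf d'\mathbf d+\frac12c\,\mathbf d'\mathbf d$. Finally, $\mathbf s$ and $\mathbf t$ have unit length, so $\mathbf d'\mathbf d=-2\mathbf s'\mathbf d$ and $\mathbf g'\mathbf d-\frac12\lambda\,\mathbf d'\mathbf d=-\mathbf u'\mathbf d$. This gives (4). □

## Monotonicity of f(T) via Majorization

Let $T$ be the current orthonormal matrix, with $\mathbf w_l'\mathbf t_l\ge0$ for all $l$. Let $U$ be the matrix whose $l$-th column is the vector $\mathbf u$ belonging to $\mathbf w=\mathbf w_l$ and $\mathbf s=\mathbf t_l$. Summing (4) over the columns $\mathbf x_l$ of any orthonormal matrix $X$ gives

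$$
\sum_{l=1}^r|\phi_l(\mathbf x_l)|\ \ge\ f(T)-\operatorname{tr}U'(X-T)+\tfrac12\sum_{l=1}^r\phi_l(\mathbf t_l)\,\|\mathbf x_l-\mathbf t_l\|^2. \tag{6}
$$

The last sum is nonnegative. Omitting it and changing signs gives the majorization inequality of Kiers and Groenen.

The algorithm takes a singular value decomposition $U=PDQ'$ and sets $X=-PQ'$ (cf. Cliff, 1966). No element of the orthonormal matrix $P'TQ$ is below $-1$, so

$$
\operatorname{tr}U'T=\operatorname{tr}D(P'TQ)\ \ge\ -\operatorname{tr}D=\operatorname{tr}U'X.
$$

The update $T^+$ is obtained from $X$ by reflecting every column with $\mathbf w_l'\mathbf x_l<0$. Thus $\mathbf w_l'\mathbf t_l^+\ge0$ for all $l$, and $f(T^+)$ is the left-hand side of (6). It follows that

$$
f(T^+)-f(T)\ \ge\ \tfrac12\sum_{l=1}^r\phi_l(\mathbf t_l)\,\|\mathbf x_l-\mathbf t_l\|^2\ \ge\ 0. \tag{7}
$$

Since $f\le r$, repeated updating gives a nondecreasing and convergent sequence of function values.

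## Schematic Overview of the Algorithm and Its Properties

With the stopping rule omitted, the algorithm is as follows.

*Step 1.* Take any orthonormal matrix and reflect its columns with $\mathbf w_l'\mathbf t_l<0$. Call the result $T^0$, and set $i:=0$.

*Step 2.* For each $l$, set $p_l:=\mathbf t_l^{i\,\prime}C\mathbf t_l^i$ and $q_l:=\mathbf w_l'\mathbf t_l^i$. The $l$-th column of $U^i$ is $\mathbf 0$ if $q_l=0$, and otherwise

$$
p_l^{-3/2}q_l\,(C-\rho I)\mathbf t_l^i-2p_l^{-1/2}q_l^{-1}(\mathbf w_l'\mathbf w_l)\,\mathbf t_l^i-p_l^{-1/2}\mathbf w_l. \tag{8}
$$

*Step 3.* Take any singular value decomposition $U^i=PDQ'$, and set $X^i:=-PQ'$.

*Step 4.* Obtain $T^{i+1}$ by reflecting the columns of $X^i$ with $\mathbf w_l'\mathbf x_l^i<0$. Set $i:=i+1$ and return to Step 2.

*Theorem.* Let $A$ and $B$ be real $n\times r$ matrices of any rank, and let $T^0,T^1,\dots$ be generated by Steps 1 through 4.

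(a) The sequence $f(T^i)$ is nondecreasing and converges.

Suppose, in addition, that

$$
\liminf_{i\to\infty}\ \mathbf w_l'\mathbf t_l^i>0,\qquad l=1,\dots,r. \tag{9}
$$

Then the following also hold.

(b) $\sum_i\|T^{i+1}-T^i\|^2<\infty$. In particular, $T^{i+1}-T^i\to0$.

(c) There are symmetric matrices $\Phi^i$ such that $G(T^i)-T^i\Phi^i\to0$, and every accumulation point of the iterates satisfies the stationary equations.

(d) The iterates either converge, or their accumulation points form a continuum.

Part (a) was proven in the previous section. Parts (b) through (d) are deduced from (7) in the Appendix. Because $\mathbf w_l'\mathbf t_l^i\ge0$, condition (9) follows from the first assumption of Kiers and Groenen, and it does not require the limits to exist. Their second assumption is not used.

## Discussion

The proof is short for two reasons. First, the numerator and denominator of a congruence are handled together. The quotient, the square root and the absolute value all disappear in (5), and only one quadratic form is left to be bounded. Second, the bound leaves an explicit positive definite remainder. The two quadratic error terms examined by Kiers and Groenen are only semidefinite, and their eigenvector assumption serves to exclude a common null vector. That assumption fails, for instance, whenever $A$ has orthonormal columns. The present theorem covers such data, subject to (9).

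The remainder comes from the coefficient 2 in the definition of $\lambda$. If this coefficient is replaced by a constant $\gamma\ge1$ in (3) and (8), the same proof gives (4) with its last term multiplied by $\gamma-1$. Part (a) thus holds for every $\gamma\ge1$, and, under (9), parts (b) through (d) hold for every $\gamma>1$. Whether a smaller coefficient saves iterations in practice has not been examined here.

Condition (9) cannot simply be deleted. Take $A=T^0=I_2$, $\mathbf b_1=(0,1)'$ and $\mathbf b_2=(-1,0)'$. At $T=\pm I$ we have $U=0$, so Step 3 permits $T^i=(-1)^iI$. The differences between these iterates do not vanish. Moreover, $T'G(T)=\pm B$ is not symmetric, so neither accumulation point is stationary. As in the original result, no claim is made that a stationary point found under (9) is a global maximum.

## Appendix

This appendix proves parts (b) through (d). By (9), there are $\delta>0$ and $i_0$ such that $q_l\ge\delta$ for all $l$ at every iteration $i\ge i_0$. Only these iterations are considered. From (2) we have $\delta^2\le q_l^2\le p_l\le\rho$. Hence $\phi_l(\mathbf t_l^i)\ge\delta\rho^{-1/2}$, and (8) shows that the matrices $U^i$ are bounded.

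*Proof of (b).* Summing (7) over the iterations and using $0\le f(T^i)\le r$ gives

$$
\sum_{i\ge i_0}\|X^i-T^i\|^2\ \le\ 2r\rho^{1/2}/\delta. \tag{10}
$$

Thus $X^i-T^i\to0$, and $\mathbf w_l'\mathbf x_l^i\ge\delta+\mathbf w_l'(\mathbf x_l^i-\mathbf t_l^i)>0$ for all large $i$. From then on Step 4 reflects no columns, so $T^{i+1}=X^i$, and (b) follows from (10). □

*Proof of (c).* Suppress the index $i$. By (3), $G(T)=-U-T\Lambda$, where $\Lambda$ is the diagonal matrix of the values $\lambda$ for the $r$ columns. Since $-X'U=QDQ'$, the matrix $\Phi\equiv-X'U-\Lambda$ is symmetric, and

$$
T'G(T)-\Phi=(X-T)'U. \tag{11}
$$

The right-hand side tends to zero, because $X-T\to0$ and $U$ is bounded. Premultiplying by $T$ gives $G(T^i)-T^i\Phi^i\to0$.

Now let a subsequence of the iterates converge to $T^*$. Then $T^*$ is orthonormal and $\mathbf t_l^{*\prime}C\mathbf t_l^*\ge\delta^2$ for all $l$, so $G$ is continuous at $T^*$. By (11), $\Phi^*\equiv T^{*\prime}G(T^*)$ is a limit of symmetric matrices. Hence it is symmetric, and $G(T^*)=T^*\Phi^*$. □

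*Proof of (d).* This is the classical consequence of (b) for which Kiers and Groenen refer to Ostrowski. The iterates are bounded, so their set $K$ of accumulation points is nonempty and compact, and the distance from $T^i$ to $K$ tends to zero. Suppose $K$ were the union of two disjoint nonempty compact sets, at distance $3\varepsilon>0$. Eventually every iterate is within $\varepsilon$ of one of these sets, and every step is shorter than $\varepsilon$. The iterates then stay near one set and cannot accumulate at the other, a contradiction. Hence $K$ is connected. It is therefore either a continuum or a single point, and in the latter case the iterates converge. □

## References

Breloy, A., Kumar, S., Sun, Y., & Palomar, D.P. (2021). Majorization-minimization on the Stiefel manifold with application to robust sparse PCA. *IEEE Transactions on Signal Processing, 69*, 1507–1520.

Brokken, F.B. (1983). Orthogonal Procrustes rotation maximizing congruence. *Psychometrika, 48*, 343–352.

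Cliff, N. (1966). Orthogonal rotation to congruence. *Psychometrika, 31*, 33–42.

Heiser, W.J. (1987). Correspondence analysis with least absolute residuals. *Computational Statistics and Data Analysis, 5*, 337–356.

Hunter, D.R., & Lange, K. (2004). A tutorial on MM algorithms. *The American Statistician, 58*, 30–37.

Jennrich, R.I. (2001). A simple general procedure for orthogonal rotation. *Psychometrika, 66*, 289–306.

Kiers, H.A.L. (1990). Majorization as a tool for optimizing a class of matrix functions. *Psychometrika, 55*, 417–428.

Kiers, H.A.L., & Groenen, P. (1996). A monotonically convergent algorithm for orthogonal congruence rotation. *Psychometrika, 61*, 375–389.

Li, J., & Zhang, S. (2019). *Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation* (arXiv:1912.10390).

Shen, K., & Yu, W. (2025). *Quadratic transform for fractional programming in signal processing and machine learning* (arXiv:2503.09977).

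Tucker, L.R. (1951). *A method for synthesis of factor analysis studies* (Personnel Research Section Report No. 984). Washington, DC: Department of the Army.

Won, J.-H., Zhou, H., & Lange, K. (2018). *Orthogonal trace-sum maximization: Applications, local algorithms, and global optimality* (arXiv:1811.03521).
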